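\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gameN}{\mathcal{G}^N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Shapley-Hodge Associated Game\\ at Intermediate Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When up to $k$ of the $n$ players of a cooperative game may join a coalition at once, the Poisson equation on the resulting graph allocates the total worth among the coalitions of size at most $k$. This allocation is known to be the Shapley value for $k=1$, and the rescaled Shapley-Hodge associated game (SHoGa) for $k=n$. We study all the orders in between. For each $k$ we reduce the allocation to an explicit $n\times n$ linear system and characterize it by four axioms; for $k=2$ we solve the system in closed form. We prove that the allocation is nonnegative on all monotone games if and only if $k\in\{1,2,n-1,n\}$. Finally, we determine when it converges to the rescaled SHoGa, in $\ell^1$ and uniformly over games with worths in $[0,1]$. The threshold is $k=n/2+(1+o(1))\sqrt{(n/2)\ln\ln n}$.
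\end{abstract}

\noindent{\small\textbf{\textit{MSC 2020:}} 91A12, 05C50, 60J10}

\section{Introduction}

A value distributes the worth of a cooperative game among the players \cite{Shapley}, whereas a generalized value attaches a number to each coalition \cite{MKF}. Hodge theory on graphs produces objects of both kinds. Stern and Tettenhorst \cite{ST} split a game into components by solving a Poisson equation on the hypercube, and found the Shapley value by evaluating the components at the grand coalition $N$. Mastropietro and Vaccarino \cite{MV} replaced the hypercube by the graph $G^k$ in which up to $k$ players enter in one step. They obtained a component $u^k_S$ of the game $u$ for each coalition $S$ with $|S|\le k$. For $k=n=|N|$ they proved that
\begin{equation}\label{eq:shoga}
u^n_S(N)=\chi'_u(S):=2^{-n}\big(u(N)-u(N\setminus S)+u(S)\big).
\end{equation}
They called $\chi_u=2^{n-1}\chi'_u$ the Shapley-Hodge associated game, or SHoGa, and characterized it by five axioms.

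Thus the family $\chi^k_u(S):=u^k_S(N)$ is understood at its two ends. As far as we know, the orders in between have not been analyzed. Lim axiomatized the components for $k=1$, using linearity, symmetry and a variable set of players \cite{Lim1}. He also represented the solutions of Poisson equations on arbitrary weighted graphs as expected path integrals \cite{Lim2,Lim3}. That representation applies to $G^k$, but it leaves the sign and the size of the resulting weights undetermined. The joint Shapley value of \cite{HPR} also shares $u(N)$ among the coalitions of size at most $k$. It is a different map, whose weights are nonnegative at every order.

In this paper we extend \eqref{eq:shoga} to every $k$. The starting point is the formula
\begin{equation}\label{eq:main}
\chi^k_u(S)=\sum_{T\subseteq N\setminus S}(g_t+\dots+g_{t+s-1})\big(u(T\cup S)-u(T)\big),
\end{equation}
where $t=|T|$, $1\le s=|S|\le k$, and $g$ solves an explicit linear system of size $n$. This step uses only the classical reciprocity and symmetry arguments for electrical networks \cite{DS}. It leads to a characterization, without linearity or symmetry, of the components of every order.

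Our main results concern the behaviour of \eqref{eq:main} as $k$ varies. First, we find $g$ in closed form for $k=2$. If $n$ is odd, $\chi^2$ is the expected marginal contribution when the players arrive in random pairs and one of them arrives alone. Second, we prove that $\chi^k$ is nonnegative on all monotone games exactly when $k\in\{1,2,n-1,n\}$ (Theorem~\ref{thm:mono}). At every other order there is a symmetric voting game in which each single player gets a negative payoff.

Third, we measure how far \eqref{eq:shoga} remains true below $k=n$. Let $p$ be the proportion of coalitions with more than $k$ members. Let $\Delta(n,k)$ be the largest $\ell^1$ distance between $\chi^k_u$ and $\chi'_u$ over the games with worths in $[0,1]$. We show that
\[
\Delta(n,k)=\frac{p}{1-p}\big(\log_2 n+O(1)\big)\qquad\text{for } n/2\le k\le 3n/5,
\]
and that the upper bound holds for all $k\ge n/2$ (Theorem~\ref{thm:threshold}). We deduce that, along any sequence of orders, $\Delta\to0$ if and only if $p\log n\to0$. Two examples close the paper.

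\section{Axiomatic characterization}

\subsection{Preliminaries}

Fix $N=\{1,\dots,n\}$ with $n\ge2$, and an order $1\le k\le n$. A game is a real function $u$ on the subsets of $N$ with $u(\emptyset)=0$, and $\gameN$ is the space of games. A game is monotone if $u(A)\le u(B)$ whenever $A\subseteq B$. For $0\le t<n$, the quota game $q_t$ is $1$ on the coalitions with more than $t$ members and $0$ elsewhere. The game $\theta_i$ is $1$ on the coalitions containing $i$ and $0$ elsewhere. The function $\delta_B$ is $1$ at $B$ and $0$ elsewhere. Binomial coefficients vanish outside their usual range.

As in \cite{MV}, a game map is a function $u\mapsto\gamma_u$ from $\gameN$ to itself. It has \emph{order $k$} if $\gamma_u(S)=0$ whenever $|S|>k$. For a set function $f$ with $f(\emptyset)\ne0$ we put $\gamma_f:=\gamma_{f-f(\emptyset)}$.

The vertices of $G^k$ are the coalitions. Two of them are adjacent, written $A\sim B$, if one strictly contains the other and $|A\sd B|\le k$. We say that $B$ \emph{splits} $S$ if $\emptyset\ne B\cap S\ne S$. For $S\neq\emptyset$ define
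\[
L_Sf(B)=\begin{cases}0&\text{if $B$ splits $S$,}\\ f(B)-f(B\sd S)&\text{otherwise.}\end{cases}
\]
The Laplacian of $G^k$ is $L=\sum_{1\le|S|\le k}L_S$, so that $Lf(B)=\sum_{A\sim B}(f(B)-f(A))$. For the standard inner product,
\begin{equation}\label{eq:form}
\ip{f}{L_Su}=\sum_{T\subseteq N\setminus S}\big(f(T\cup S)-f(T)\big)\big(u(T\cup S)-u(T)\big).
\end{equation}
Hence $L_S$ and $L$ are symmetric and positive semidefinite. Since $G^k$ is connected, the kernel of $L$ consists of the constants, and its image consists of the functions with sum zero.

\subsection{The game maps of order $k$}

\begin{defin}\label{def:chik}
For $Z\subseteq N$, let $h^Z$ be the solution with sum zero of $Lh^Z=\delta_Z-\delta_\emptyset$. Let $\chi^{k,Z}$ be the game map of order $k$ given by
\[
\chi^{k,Z}_u(S)=\ip{h^Z}{L_Su},\qquad 1\le|S|\le k.
\]
We write $h=h^N$ and $\chi^k=\chi^{k,N}$, and call $\chi^k_u$ the SHoGa of order $k$.
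\end{defin}

Proposition~\ref{prop:poisson} will show that this agrees with the notation of the Introduction.

\begin{lem}\label{lem:system}
The number $h(A)$ depends only on $a=|A|$; denote it by $h_a$. Then $h_{n-a}=-h_a$, and \eqref{eq:main} holds with $g_t=h_{t+1}-h_t=g_{n-1-t}$. The vector $g=(g_0,\dots,g_{n-1})$ is the unique solution of $Mg=(1,\dots,1)^{\top}$, where
\[
M_{tr}=\sum_{\substack{0\le a\le\min(t,r),\ \max(t,r)<b\le n\\ b-a\le k}}\frac{n!}{a!\,(b-a)!\,(n-b)!}.
\]
\end{lem}
\begin{proof}
Permutations of $N$ and complementation are automorphisms of $G^k$. The former fix $\delta_N-\delta_\emptyset$ and the latter changes its sign. This gives the symmetries of $h$, and \eqref{eq:main} follows from \eqref{eq:form}. By \eqref{eq:form} again, $M_{tr}=\ip{q_t}{Lq_r}$. No nontrivial combination of quota games is constant, so $M$ is positive definite. Finally, $h=h_0+\sum_rg_rq_r$ and $\ip{q_t}{Lh}=q_t(N)=1$.
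\end{proof}

\subsection{Axioms for every order}

\begin{defin}
We consider the following axioms for a game map $\gamma$ of order $k$. They are required for all $u\in\gameN$ and $x\in\R$.
\begin{itemize}[labelwidth=1.3cm,align=parleft,leftmargin=1.5cm]
\item[EFF$_Z$] Efficiency at $Z$: $\sum_S\gamma_u(S)=u(Z)$.
\item[NG] Null game: $\gamma_0=0$.
\item[LOC] Locality: if $B$ splits $S$, then $\gamma_{u+x\delta_B}(S)=\gamma_u(S)$.
\item[CYC] No gain from cycles: if $A_0\sim A_1\sim\dots\sim A_m=A_0$ and $S_i=A_{i-1}\sd A_i$, then
\[
\sum_{i=1}^m\big(\gamma_{u+x\delta_{A_i}}(S_i)-\gamma_u(S_i)\big)\le0.
\]
\end{itemize}
\end{defin}

LOC says that a worth which appears in no marginal contribution of $S$ is irrelevant to $S$. It is vacuous for $k=1$. In CYC, the group $S_i$ joins or leaves at step $i$, and a bonus $x$ is placed on the coalition that results. The moving groups must not profit, in total, from a tour that ends where it began. This axiom is modelled on cyclic monotonicity \cite{Rock} and on Kirchhoff's cycle law \cite{DS}. Reading efficiency as conservation of a flow is also familiar \cite{Weber,HPR}.

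\begin{thm}\label{thm:axioms}
For every $k$ and $Z$, the map $\chi^{k,Z}$ is the only game map of order $k$ that satisfies EFF$_Z$, NG, LOC and CYC.
\end{thm}
\begin{proof}
The map $\chi^{k,Z}$ is linear, and $\sum_S\chi^{k,Z}_u(S)=\ip{Lh^Z}{u}=u(Z)$. Adding $x\delta_B$ to $u$ changes $\chi^{k,Z}_u(S)$ by $xL_Sh^Z(B)$ for $1\le|S|\le k$. This gives LOC, and the sum in CYC telescopes to zero.

Conversely, let $\gamma$ satisfy the axioms and fix $u$ and $x$. For $A\sim B$ put
\[
\psi(A,B)=\gamma_{u+x\delta_B}(A\sd B)-\gamma_u(A\sd B).
\]
By EFF$_Z$ and LOC,
\begin{equation}\label{eq:node}
\sum_{A\sim B}\psi(A,B)=x\big(\delta_Z(B)-\delta_\emptyset(B)\big)\qquad\text{for all }B\subseteq N.
\end{equation}
Summing over $B$, we see that the numbers $\psi(A,B)+\psi(B,A)$ add up to zero over the edges. Each is at most zero by CYC with $m=2$, so each is zero. Applying CYC to a closed walk and to its reverse now shows that $\psi$ sums to zero along every closed walk. Therefore $\psi(A,B)=y(B)-y(A)$ for some function $y$.

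By \eqref{eq:node}, $y-xh^Z$ is constant. Together with LOC, this shows that $\gamma_u-\chi^{k,Z}_u$ does not change when one worth of $u$ is changed. It is thus independent of $u$, and it vanishes by NG.
\end{proof}

Linearity can also be removed directly from the characterization of $\chi$ in \cite{MV}. Three of the axioms used there are:
\begin{itemize}[labelwidth=1.5cm,align=parleft,leftmargin=1.7cm]
\item[AvEFF] $\sum_S\gamma_u(S)=2^{n-1}u(N)$;
\item[CS] $\gamma_u(S)+\gamma_u(N\setminus S)=\gamma_u(N)$;
\item[BLT] $u(S)=u(N\setminus S)$ implies $\gamma_u(S)=\gamma_u(N\setminus S)$.
\end{itemize}
The other two are linearity and the requirement that a coalition with no marginal contribution gets zero. Only one consequence of these two is needed.

\begin{prop}
If a game map $\gamma$ satisfies AvEFF, CS, BLT, and $\gamma_{u+x\theta_i}(S)=\gamma_u(S)$ for all $u$, $x$ and $i\notin S$, then $\gamma=\chi$.
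\end{prop}
\begin{proof}
Summing CS over the complementary pairs and using AvEFF gives $\gamma_u(N)=u(N)$. For $\emptyset\ne S\ne N$, choose $i\notin S$ and put $u'=u+(u(S)-u(N\setminus S))\theta_i$. Then $u'(S)=u'(N\setminus S)$, so $\gamma_u(S)=\gamma_{u'}(S)=u'(N)/2=\chi_u(S)$.
\end{proof}

\section{Properties of SHoGa of order $k$}

We begin with the orders at which we can solve the system of Lemma~\ref{lem:system} explicitly. Let $w_t=t!\,(n-1-t)!/n!$ be the Shapley weights. The cases $k=1$ and $k=n$ below recover the results of \cite{ST} and \cite{MV}.

\begin{prop}\label{prop:ends}
If $k=1$, then $g_t=w_t$. If $k=n$, then $h=(\delta_N-\delta_\emptyset)/2^n$ and $\chi^n=\chi'$. If $k=n-1$, then $h=(\delta_N-\delta_\emptyset)/(2^n-2)$.
\end{prop}
\begin{proof}
For $k=1$ the matrix $M$ is diagonal with entries $1/w_t$. For $k\ge n-1$, every coalition other than $\emptyset$ and $N$ is adjacent to both. Hence $\delta_N-\delta_\emptyset$ is an eigenvector of $L$, with eigenvalue $2^n$ if $k=n$ and $2^n-2$ if $k=n-1$.
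\end{proof}

\begin{thm}\label{thm:two}
Let $k=2$, and let $\xi$ have the binomial law $\mathrm{Bin}(n,1/2)$. Then $g_t=2w_ta_t/(n+1)$, where $a_t$ is given by
\[
\begin{array}{c|cc}
 & t\text{ even} & t\text{ odd}\\ \hline
n\text{ odd} & 1 & 0\\
n\text{ even} & \Pr(\xi>t) & \Pr(\xi\le t).
\end{array}
\]
\end{thm}
\begin{proof}
Row $t$ of the system, multiplied by $2w_t$, reads
\[
t\,g_{t-1}+(n+1)g_t+(n-1-t)g_{t+1}=2w_t .
\]
We have $tw_{t-1}=(n-t)w_t$ for $t\ge1$, and $(n-1-t)w_{t+1}=(t+1)w_t$ for $t\le n-2$. The table gives $a_{-1}=a_n=0$. So, with $e_t=a_{t-1}+a_t-1$, the equations to be checked are
\[
(n-t)e_t+(t+1)e_{t+1}=0,\qquad 0\le t\le n-1.
\]
If $n$ is odd, then $e_t=0$. If $n$ is even, then $e_t=(-1)^{t+1}2^{-n}\binom nt$, and the equations follow from $(n-t)\binom nt=(t+1)\binom n{t+1}$.
\end{proof}

\begin{cor}
Let $n$ be odd. Choose uniformly an ordered partition of $N$ into one singleton and $(n-1)/2$ pairs. Pay each block its marginal contribution to the union of the earlier blocks, and pay nothing to the other coalitions. The expected payoff of $S$ is $\chi^2_u(S)$.
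\end{cor}
\begin{proof}
Order the players uniformly, and place the singleton after the first $\tau$ of them, with $\tau$ uniform in $\{0,2,\dots,n-1\}$. A given singleton is a block preceded exactly by $T$ with probability $w_t\Pr(\tau=t)=g_t$. For a given pair, the probability is $2\,t!\,(n-2-t)!/n!$ multiplied by $\Pr(\tau>t)=\frac{n-1-t}{n+1}$ if $t$ is even, and by $\Pr(\tau<t)=\frac{t+1}{n+1}$ if $t$ is odd. In both cases it equals $g_t+g_{t+1}$.
\end{proof}

At these four orders the weights in \eqref{eq:main} are nonnegative. Each $\chi^k_u(S)$ with $1\le|S|\le k$ is then a positive multiple of a probabilistic generalized value \cite{MKF}. We now show that this happens at no other order.

\begin{thm}\label{thm:mono}
The game $\chi^k_u$ is nonnegative for every monotone game $u$ if and only if $k\in\{1,2,n-1,n\}$. If $3\le k\le n-2$, there is a quota game $q_t$ with $\chi^k_{q_t}(\{i\})<0$ for all $i\in N$.
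\end{thm}
\begin{proof}
At the four listed orders $g\ge0$, by Proposition~\ref{prop:ends} and Theorem~\ref{thm:two}. By \eqref{eq:main}, $\chi^k_{q_t}(\{i\})=\binom{n-1}{t}g_t$. It remains to find a negative entry of $g$ when $3\le k\le n-2$, which is done in the next two lemmas.
\end{proof}

\begin{lem}
If $n/2<k\le n-2$, then $g$ has a negative entry.
\end{lem}
\begin{proof}
Suppose $g\ge0$ and put $f=-h$. Then $f_i$ is nonincreasing, $f_{n-i}=-f_i$, and $f_i\ge0$ for $i\le n/2$. Let $t=n-k$, so that $2\le t<n/2<k$. A coalition of size $t$ is adjacent to all its proper subsets and supersets. The equation $Lf=0$ at this coalition is
\[
(2^t+2^k)f_t=\sum_i\binom ti f_i+\sum_i\binom ki f_{n-i},
\]
that is,
\[
(2^t+2^k)f_t+\sum_{0\le i<n/2}\left[\binom ki-\binom k{n-i}-\binom ti\right]f_i=0 .
\]
For $i<t$ the bracket is $\binom ki-\binom ti\ge0$, and for $i=1$ it is $k-t>0$. For $i=t$ it is $\binom kt-2\ge0$. For $t<i<n/2$ it is $\binom ki-\binom k{i-t}$, which is nonnegative because $i+(i-t)<k$. Hence $f_1=0$, and so $f_1=\dots=f_{n-1}=0$. A singleton is not adjacent to $N$, so $Lf=0$ at a singleton gives $f_0=0$. Thus $h=0$, a contradiction.
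\end{proof}

\begin{lem}
If $3\le k\le n/2$, then $g$ has a negative entry.
\end{lem}
\begin{proof}
For $1\le t\le n-1$, the equation $-Lh=0$ at size $t$ is
\begin{equation}\label{eq:R}
R_t:=\sum_{s=t}^{n-1}g_s\sum_{j=s-t+1}^{k}\binom{n-t}{j}-\sum_{s=0}^{t-1}g_s\sum_{j=t-s}^{k}\binom tj=0 .
\end{equation}
Suppose $g\ge0$. It suffices to show that $g_1=\dots=g_k=0$. Indeed, $R_1=0$ then gives $g_0=0$, which contradicts $Lh(\emptyset)=-1$.

Write $R_1-R_k+2R_{k+1}=\sum_sc_sg_s$. Then $c_0=0$, and $c_s=0$ for $s>2k$. For $1\le r\le k$, Pascal's rule gives
\[
c_{k+r}=2\sum_{j=r}^k\binom{n-k-1}{j}-\sum_{j=r+1}^k\binom{n-k}{j}
=\binom{n-k-1}{r}+\binom{n-k-1}{k}\ge0 .
\]
Moreover, using Vandermonde's identity in the second line,
\begin{align*}
c_k&=\binom{n-1}{k}-\sum_{j=1}^k\binom{n-k}{j}-(2^{k+2}-4)\\
&=\sum_{j=1}^k\left[\binom{k-1}{j-1}-1\right]\binom{n-k}{j}-(2^{k+2}-4).
\end{align*}
For $1\le s<k$ we have $c_s\ge\binom{n-1}{k}-(2^{k+2}-4)\ge c_k$. So the proof is complete whenever $c_k>0$.

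The second expression shows that $c_k$ is nondecreasing in $n$. At $(n,k)=(12,3)$, $(10,4)$ and $(11,5)$ it equals $8$, $10$ and $66$. At $n=2k$ it equals $\binom{2k-1}{k}-5\cdot2^k+5$. This is positive for $k\ge6$, since $\binom{11}{6}=462>5\cdot2^6$ and $\binom{2k-1}{k}$ at least doubles when $k$ increases by one.

Nine pairs remain. For each of them, substitute $g_s=g_{n-1-s}$ in \eqref{eq:R}. The combination listed below does not involve $g_0$ and has the stated coefficients.
\[
\begin{array}{c|l|l}
(n,k)&\text{combination}&\text{coefficients of }g_1,\dots,g_{\lfloor (n-1)/2\rfloor}\\ \hline
(6,3)&R_1-R_2&24,\ 6\\
(7,3)&R_1-R_3&41,\ 32,\ 6\\
(8,3)&R_1+2R_2-3R_3&69,\ 129,\ 10\\
(9,3)&R_1-R_3+2R_4&88,\ 91,\ 7,\ 15\\
(10,3)&R_1-R_3+2R_4&125,\ 107,\ 33,\ 61\\
(11,3)&2R_1-2R_3+3R_4&346,\ 314,\ 14,\ 126,\ 56\\
(8,4)&R_1-R_3&97,\ 83,\ 50\\
(9,4)&R_1-R_4&162,\ 150,\ 116,\ 40\\
(10,5)&R_1-R_4&380,\ 362,\ 310,\ 260
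\end{array}
\]
All coefficients are positive, so $g_1=\dots=g_{n-2}=0$ in these cases.
\end{proof}

\section{Hodge characterization}

This section identifies $\chi^{k,Z}$ with the solution of the Poisson equation, and then compares $\chi^k$ with $\chi'$. The comparison needs two estimates for the random walk on $G^k$. For the general relation between such walks and Hodge allocations, see \cite{Lim2}.

\subsection{Interlude: a random walk on coalition sizes}

In this subsection $n/2\le k\le n-1$, and $n$ exceeds a suitable absolute constant. All implied constants are absolute.

Let $d_a$ be the degree in $G^k$ of a coalition of size $a$. The size of the simple random walk on $G^k$ is a Markov chain $(X_j)$ on $\{0,\dots,n\}$, with transitions
\[
P(a,a+j)=\frac1{d_a}\binom{n-a}{j},\qquad P(a,a-j)=\frac1{d_a}\binom aj,\qquad 1\le j\le k .
\]
It is irreducible, it is reversible with respect to $\pi_a=\binom na d_a$, and $P(n-a,n-b)=P(a,b)$. Since $k\ge n/2$,
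\begin{equation}\label{eq:deg}
2^{n-a-2}\le d_a\le 2^{n-a+1}\qquad\text{for }a\le n/2 .
\end{equation}
Let $\eps_a$ be the unit row vector at $a$. By irreducibility there is a unique row vector $\mu_t$ with sum zero such that
\[
\mu_t(I-P)=\eps_t-\eps_{n-t}.
\]

Typically the chain jumps back and forth across $n/2$, and each jump halves its distance from $\{n/3,2n/3\}$ until that distance is of order $\sqrt n$. Accordingly we put $J=\lceil\frac12\log_2n\rceil$. We use the following form of Harris' theorem, which is contained in \cite[Theorem 1.3]{HM}.

\begin{thm}[Hairer and Mattingly]\label{thm:harris}
Let $K$ be a Markov kernel on a finite set. Let $V\ge0$ satisfy $KV\le\lambda V+b$, with $0<\lambda<1$ and $b>0$. Suppose there are $\ell>2b/(1-\lambda)$, $\alpha\in(0,1)$ and a probability vector $\nu$ such that $K(a,\cdot)\ge\alpha\nu$ whenever $V(a)\le\ell$. Then, for all $a$, $a'$ and $j$,
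\[
\|(\eps_a-\eps_{a'})K^j\|_1\le C\rho^j\big(1+V(a)+V(a')\big),
\]
where $C$ and $\rho<1$ depend only on $\lambda,b,\ell,\alpha$.
\end{thm}

\begin{lem}\label{lem:green}
For all $t$ we have $\big\|\mu_t-\sum_{j=0}^{J-1}(\eps_t-\eps_{n-t})P^j\big\|_1=O(1)$. In particular, $\|\mu_t\|_1\le\log_2n+O(1)$.
\end{lem}
\begin{proof}
Let $V(a)=n^{-1/2}\min(|a-n/3|,|a-2n/3|)$. We first show that
\begin{equation}\label{eq:drift}
PV\le V/2+5 .
\end{equation}
By symmetry take $a\le n/2$. An upward move to $(n+a)/2+\eta$ ends within $|a-n/3|/2+|\eta|$ of $2n/3$. A downward move to $a/2+\eta$ ends within $|a-n/3|/2+(n-2a)/2+|\eta|$ of $n/3$. By \eqref{eq:deg}, the upward probabilities are at most $4$ times those of $\mathrm{Bin}(n-a,1/2)$. The downward ones are at most $4\cdot2^{-(n-2a)}$ times those of $\mathrm{Bin}(a,1/2)$. Both laws have standard deviation at most $\sqrt n/2$. Hence
\[
\sqrt n\,PV(a)\le\tfrac12|a-n/3|+4\sqrt n+2(n-2a)2^{-(n-2a)} .
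\]
The last term is at most $1$, which proves \eqref{eq:drift}.

Put $K=(P+P^2)/2$, so that $KV\le V/2+7$. The set $\{V\le30\}$ is the union of an interval $I_1$ around $n/3$ and an interval $I_2$ around $2n/3$. If $a\in I_1$ and $b\in I_2$, then $1\le b-a\le k$ and $b-a=(n-a)/2+O(\sqrt n)$. By \eqref{eq:deg} and Stirling's formula, $P(a,b)\ge c/\sqrt n$ for an absolute $c>0$. By symmetry the same bound holds from $I_2$ to $I_1$. It follows that $K(a,b)\ge c'/\sqrt n$ for all $a\in I_1\cup I_2$ and $b\in I_2$, with $c'>0$ absolute. So Theorem~\ref{thm:harris} applies with absolute constants, taking $\ell=30$ and $\nu$ uniform on $I_2$.

Since $I-K=(I+P/2)(I-P)$, we obtain
\[
\mu_a=\sum_{j\ge0}(\eps_a-\eps_{n-a})K^j(I+P/2),\qquad\text{hence}\qquad\|\mu_a\|_1=O(1+V(a)).
\]
Finally,
\[
\mu_t=\sum_{j<J}(\eps_t-\eps_{n-t})P^j+\sum_aP^J(t,a)\mu_a,
\]
because both sides have sum zero and the same image under $I-P$. The last sum has norm $O(1+P^JV(t))$. By \eqref{eq:drift}, $P^JV\le2^{-J}\sqrt n+10\le11$.
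\end{proof}

The next lemma shows that a single game can detect all of the first $J$ steps. Let $v_a=1$ if $a>n/2$ and $v_a=0$ otherwise, so that $v(A)=v_{|A|}$ is the \emph{majority game}. Let $\sigma(s)=1$ if $s<n/3$ and $\sigma(s)=-1$ otherwise. Define
\[
F(a,b)=\sigma(|b-a|)\,(v_b-v_a),\qquad \bar F(a)=\sum_bP(a,b)F(a,b).
\]

\begin{lem}\label{lem:lower}
If $3n/8\le t\le n/2-\log_2n$, then $\mu_t\bar F\ge\log_2n-O(1)$.
\end{lem}
\begin{proof}
Start the chain at $X_0=t$. Since $|\bar F|\le1$, Lemma~\ref{lem:green} gives
\[
\mu_t\bar F=\sum_{j<J}\E\big[F(X_j,X_{j+1})-F(n-X_j,n-X_{j+1})\big]+O(1).
\]
Call a step \emph{good} if its endpoints lie strictly on opposite sides of $n/2$, and it either goes up by less than $n/3$ or goes down by more than $n/3$. The bracket is $2$ for a good step and is always at least $-2$. It suffices to show that the expected number of steps $j<J$ that are not good is $O(1)$.

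Define an auxiliary process with $Y_0=t$. Given the past, $Y_{j+1}$ has the law of $Y_j+\mathrm{Bin}(n-Y_j,1/2)$ for even $j$, and of $\mathrm{Bin}(Y_j,1/2)$ for odd $j$. Put $z_j=Y_j-n/3$ for even $j$ and $z_j=Y_j-2n/3$ for odd $j$. Then $n/24\le z_0\le n/6$ and
\begin{equation}\label{eq:ar}
z_{j+1}=z_j/2+\eta_j,\qquad |Y_{j+1}-Y_j|=n/3+(-1)^j(z_{j+1}-z_j),
\end{equation}
where $\eta_j$ is, given the past, a centred binomial variable of variance at most $n/4$.

By Hoeffding's inequality, $|\eta_j|\le n/100$ for all $j<J$, except with exponentially small probability. On this event $|z_j-2^{-j}z_0|\le n/50$ for $j\le J$. Thus $Y_j$ for even $j$, and $n-Y_j$ for odd $j$, lie in $H=[n/5,\ n/2-\log_2n]$.

Let $A$ be a coalition of size $a\in H$. It has $2^a\le n^{-2}2^{n-a}$ subsets. All but an exponentially small fraction of its $2^{n-a}$ supersets are adjacent to it, because $(n-a)/2\le2n/5$ and $k\ge n/2$. So $P(a,\cdot)$ is within $O(n^{-2})$, in total variation, of the law of $a+\mathrm{Bin}(n-a,1/2)$. The mirror statement holds when $n-a\in H$. We can therefore couple $X$ and $Y$ step by step so that, with probability $1-O(Jn^{-2})$, they agree up to time $J$ and the event of the previous paragraph holds.

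In that case, by \eqref{eq:ar}, step $j$ is good whenever $z_{j+1}<z_j$. The recursion gives $\operatorname{Var}z_j\le n/3$. Hence $z_j-z_{j+1}=z_j/2-\eta_j$ has mean $2^{-j-1}z_0$ and variance at most $n/3$. By Chebyshev's inequality, $\Pr(z_{j+1}\ge z_j)=O(4^j/n)$. The expected number of steps that are not good is thus $O(J^2n^{-2}+4^J/n)=O(1)$.
\end{proof}

\subsection{Poisson Equation}

We return to arbitrary $n\ge2$ and $1\le k\le n$. For $1\le|S|\le k$, the component $u^k_S$ of \cite{MV} is the unique game with $Lu^k_S=L_Su$.

\begin{prop}\label{prop:poisson}
For all $Z\subseteq N$ we have $u^k_S(Z)=\chi^{k,Z}_u(S)$. In particular, $u^k_S(N)$ is given by \eqref{eq:main}.
\end{prop}
\begin{proof}
$u^k_S(Z)=\ip{\delta_Z-\delta_\emptyset}{u^k_S}=\ip{h^Z}{Lu^k_S}=\ip{h^Z}{L_Su}$.
\end{proof}

So Theorem~\ref{thm:axioms} characterizes the whole Hodge decomposition on $G^k$, and Theorems~\ref{thm:two} and~\ref{thm:mono} describe it at the grand coalition. To compare it with \eqref{eq:shoga}, put
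\[
\Delta(n,k)=\max_{u\in\gameN,\ 0\le u\le1}\ \sum_{S\subseteq N}|\chi^k_u(S)-\chi'_u(S)|,\qquad
p=p(n,k)=2^{-n}\sum_{j>k}\binom nj .
\]
Identity \eqref{eq:shoga} is the case $k=n$ of part (b) below.

\begin{thm}\label{thm:threshold}
There is an absolute constant $C$ such that:
\begin{itemize}
\item[(a)] $\Delta(n,k)\ge p$ for all $k$;
\item[(b)] $\Delta(n,k)\le\frac p{1-p}(\log_2n+C)$ for $k\ge n/2$;
\item[(c)] for $n/2\le k\le3n/5$, the majority game $v$ satisfies
\[
\sum_{S\subseteq N}|\chi^k_v(S)-\chi'_v(S)|\ge\frac p{1-p}(\log_2n-C).
\]
\end{itemize}
\end{thm}
\begin{proof}
(a) Take $u=\delta_N$. If $|S|>k$, then $\chi^k_u(S)=0$ and $\chi'_u(S)\ge2^{-n}$.

For (b) and (c) we may assume $k\le n-1$, since $\chi^n=\chi'$. By enlarging $C$ we may also assume that $n$ is large. Note that $2^{-n}\le p\le1/2$. Let $D=d_0=2^n(1-p)-1$ and write
\[
h=\frac{\delta_N-\delta_\emptyset}{D}+r .
\]
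For $1\le|S|\le k$ this gives $\chi^k_u(S)=(2^n/D)\chi'_u(S)+\ip r{L_Su}$. There are $D$ such coalitions, and $2^np$ larger ones. If $0\le u\le1$, then $|\chi'_u(S)|\le2^{1-n}$, and so
\begin{equation}\label{eq:reduce}
\bigg|\sum_S|\chi^k_u(S)-\chi'_u(S)|-\sum_{1\le|S|\le k}|\ip r{L_Su}|\bigg|\le2(1-2^{-n}D)+2p\le6p .
\end{equation}

The function $r$ depends only on the size, and $r_{n-a}=-r_a$. The neighbours of $\emptyset$ have sizes $1,\dots,k$, and those of $N$ have sizes $n-k,\dots,n-1$. Hence $Lr$ equals $-1/D$ at the sizes $0<a<n-k$, equals $1/D$ at the sizes $k<a<n$, and vanishes elsewhere. Define the row vector $\mu$ by $\mu(a)=-\pi_ar_a$. It has sum zero, and reversibility gives $(\mu(I-P))(a)=-\binom na(Lr)_a$. Therefore
\[
\mu=\sum_{t=1}^{n-k-1}\beta_t\mu_t,\qquad\beta_t=\frac1D\binom nt .
\]
The total weight is $\beta=\sum_t\beta_t=(2^np-1)/D$, and
\begin{equation}\label{eq:beta}
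0\le\frac p{1-p}-\beta=\frac{1-2p}{(1-p)D}\le\frac1D .
\end{equation}

(b) Let $0\le u\le1$. By \eqref{eq:form}, the second sum in \eqref{eq:reduce} is at most the sum of $|r(A)|+|r(B)|$ over the edges $\{A,B\}$ of $G^k$. This equals $\|\mu\|_1$, which is at most $\beta(\log_2n+O(1))$ by Lemma~\ref{lem:green}. Now use \eqref{eq:reduce} and \eqref{eq:beta}.

(c) By \eqref{eq:form} and the antisymmetry of $F$,
\begin{align*}
\sum_{1\le|S|\le k}|\ip r{L_Sv}|&\ge\sum_{1\le|S|\le k}\sigma(|S|)\ip r{L_Sv}\\
&=-\sum_Ar(A)\sum_{B\sim A}F(|A|,|B|)=\mu\bar F .
\end{align*}
We bound the weight of the indices $t$ not covered by Lemma~\ref{lem:lower}. Since $n-k\ge2n/5$, the indices $t<3n/8$ carry an exponentially small fraction of $\beta$. Indices $t>n/2-\log_2n$ occur only if $n-k>n/2-\log_2n$. In that case $\sum_{t=1}^{n-k-1}\binom nt\ge2^{n-2}$, while each $\binom nt$ is $O(2^n/\sqrt n)$. So these indices carry a fraction $O(n^{-1/2}\log n)$ of $\beta$.

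For all these exceptional indices, $|\mu_t\bar F|=O(\log n)$ by Lemma~\ref{lem:green}. Applying Lemma~\ref{lem:lower} to the others gives $\mu\bar F\ge\beta(\log_2n-O(1))$. Finally, $k\le n-2$ implies $p\ge n2^{-n}$, so that $(\log_2n)/D=O(p)$. The claim follows from \eqref{eq:reduce} and \eqref{eq:beta}.
\end{proof}

\begin{cor}\label{cor:threshold}
For any sequence of orders $k=k(n)$, we have $\Delta(n,k)\to0$ if and only if $p(n,k)\log n\to0$. In particular, for fixed $c\ge0$ and $k=\lceil n/2+c\sqrt{n\ln\ln n}\,\rceil$,
\[
\Delta(n,k)\longrightarrow\begin{cases}\infty&\text{if }c<1/\sqrt2,\\ 0&\text{if }c>1/\sqrt2.\end{cases}
\]
\end{cor}
\begin{proof}
By (a), each of the two conditions implies $p\to0$. Since $p\ge1/2$ for $k<n/2$, each implies $k\ge n/2$ for large $n$. Sufficiency now follows from (b). Necessity follows from (c), because $p$ is exponentially small when $k>3n/5$. For the stated orders, the Berry--Esseen theorem gives
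\[
p=1-\Phi\big(2c\sqrt{\ln\ln n}\big)+O(n^{-1/2})=(\ln n)^{-2c^2+o(1)},
\]
where $\Phi$ is the standard normal distribution function. Apply (b) and (c).
\end{proof}

The same estimates show that the failure of monotonicity in Theorem~\ref{thm:mono} can be arbitrarily large.

\begin{cor}
For $k=\lceil n/2\rceil$, the negative values of $\chi^k_v$ add up to $-\frac12\log_2n+O(1)$.
\end{cor}
\begin{proof}
Here $p=1/2-O(n^{-1/2})$. As $\sum_S|\chi'_v(S)|=1$, parts (b) and (c) give $\sum_S|\chi^k_v(S)|=\log_2n+O(1)$. On the other hand, $\sum_S\chi^k_v(S)=1$.
\end{proof}

\subsection{Examples}

\begin{ex}
The smallest case not covered by Proposition~\ref{prop:ends} is $n=4$, $k=2$. Theorem~\ref{thm:two} gives $g=(9,1,1,9)/96$. In the pure bargaining game $\delta_N$, each of the four players receives $9/96$ and each of the six pairs receives $10/96$.
\end{ex}

\begin{ex}
Monotonicity first fails at $n=5$, $k=3$, where $g=(116,7,-1,7,116)/3030$. For the majority game on five players, the values $\chi^k_v(S)$ are as follows.
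\[
\begin{array}{c|ccccc}
 &|S|=1&|S|=2&|S|=3&|S|=4&|S|=5\\ \hline
k=1&1/5&0&0&0&0\\
k=2&1/15&1/15&0&0&0\\
k=3&-1/505&6/505&45/505&0&0\\
k=4&0&0&1/15&1/15&0\\
k=5&0&0&1/16&1/16&1/16
\end{array}
\]
At order $3$ every player is charged, although no player ever lowers the worth of a coalition.
\end{ex}

\section{Conclusions}

We have described the Hodge allocations that lie between the Shapley value and SHoGa. One linear system and one list of axioms cover all the orders, but the allocations behave quite differently from one another. They are nonnegative on monotone games only at the two lowest and the two highest orders, and at each of these the weights have a closed form. The formula of \cite{MV} remains asymptotically correct, in $\ell^1$ and uniformly over games with worths in $[0,1]$, precisely when the excluded coalitions form a fraction $o(1/\log n)$ of all coalitions.

Two questions remain. We have no closed form for the weights when $3\le k\le n-2$. For $k<n/2$ we have proved only that $\Delta(n,k)\ge p\ge1/2$, and we have not determined its order of growth in that range.

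\end{document}
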